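# An exact ordering of perceptron learning curves for spatially correlated patterns and teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which sense one learning task must be "more correlated" than another in order to be easier for every system size $N$ and every number $p$ of examples. Patterns and teacher are Gaussian, with correlation matrices $C^P$ and $C^T$, and the student uses the teacher's prior. We prove that the Gibbs and Bayes errors decrease strictly when the ratios of consecutive eigenvalues of $C^PC^T$ increase. The reason is that the direction of a Gaussian vector with a flatter spectrum is a random rotation of the direction of one with a steeper spectrum. Additional correlation is therefore equivalent to a hint about the teacher. The comparison extends to noisy labels and to two-layer tree networks. It fails for the usual measure of spread, majorization. For two segments we find the exact range of harmful pattern correlations, which depends neither on $N$ nor on $p$.

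## 1 Introduction

When a student perceptron learns from examples labelled by a teacher, the difficulty of the task depends on the spatial correlations of the inputs. Tarkowski and Lewenstein [2] studied this for Gibbs learning. Dirscherl, Schottky and Krey [1] included correlated teacher couplings and Bayesian learning. For two segments and an uncorrelated teacher, their replica calculation gives an error which falls as the pattern correlation $|c_p|$ grows (Figs. 3 and 9 of [1]). They explain this by a reduced effective dimension, and expect the explanation to carry over to other segmentations and architectures. Later work has treated further pattern ensembles [3] and has proved formulas of replica type [4, 5], in the limit $N\to\infty$ at fixed $\alpha=p/N$.

With more than two distinct eigenvalues, however, it is not evident what "more correlated" should mean. We therefore ask: *which changes of the correlation spectrum lower the whole learning curve, at every finite size?*

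We show that it is sufficient to increase the *ratios of consecutive eigenvalues*. Among transformations which apply a fixed monotone function to the spectrum, this condition is also necessary. Moving variance from the small eigenvalues to the large ones, as the picture of an effective dimension suggests, can instead make the task harder.

We never calculate a learning curve. The main step, statement (A) below, is a mixture property of the law of the direction of a Gaussian vector, the *angular central Gaussian* distribution [6]. Two special cases of it are classical:

* If the flatter spectrum is constant, a uniformly random rotation does the job. This is the familiar argument that an invariant prior is least favourable [7].
* For $N=2$, doubling the angle gives the wrapped Cauchy laws (see [8]), which form a convolution semigroup.

For two non-constant spectra and $N\ge3$ we know of no earlier finite-size result, even with two segments.

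Our tools are Plackett's identity [9], a separation of eigenvalues and angles as in the theory of zonal polynomials [10], and a minimum principle of the kind used for weakly coupled differential inequalities [11]. The link between mixtures and decision problems goes back to Blackwell [12].

## 2 Basic definitions

Let $N\ge2$. The training patterns $\xi^1,\dots,\xi^p$ and the test pattern $\xi^{p+1}$ are independent centred Gaussian vectors with covariance $C^P$. The teacher $B$ is an independent centred Gaussian vector with covariance $C^T$, and the labels are $\sigma^\mu=\operatorname{sign}(B\cdot\xi^\mu)$. Both matrices are positive definite. They need not have common eigenvectors. (In [1] the patterns are binary, but their fields are treated as Gaussian. We return to this in section 6.)

The student's prior is the distribution of the teacher. For $C^T=I$ this is the *uniform prior*, which requires no knowledge of the correlations. For $C^T\neq I$ it is the finite-size counterpart of the restricted prior of [1]. The *Gibbs* student is drawn from the prior conditioned on the training labels, and the *Bayes* student follows the majority vote of this posterior. If $m$ is the posterior probability of a positive test label, the mean errors are $\mathbb E\,2m(1-m)$ and $\mathbb E\min(m,1-m)$, respectively (cf. [13]).

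Write $\xi=(C^P)^{1/2}x$, with $x$ standard Gaussian. The label is then $\operatorname{sign}(b\cdot x)$, where the unit vector $b$ is the direction of $(C^P)^{1/2}B$. Let $A_\Sigma$ denote the law of $z/|z|$ for a centred Gaussian $z$ with covariance $\Sigma$. In a suitable orthonormal basis $b$ has the law $A_\Lambda$, where

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad \lambda_1\ge\dots\ge\lambda_N>0,$$

and the $\lambda_k$ are the eigenvalues of $C^PC^T$. A common factor in the $\lambda_k$ has no effect.

For fixed patterns and $b\sim A_\Sigma$, let $Z_\Sigma(\sigma,\pm)$ be the probability of the training labels $\sigma\in\{\pm1\}^p$ together with the test label $\pm1$. Both errors have the form

$$\epsilon(\lambda,p)=\mathbb E\,e_\Lambda,\qquad e_\Sigma(x^1,\dots,x^{p+1})=\sum_\sigma\varphi\big(Z_\Sigma(\sigma,+),Z_\Sigma(\sigma,-)\big).\tag{1}$$

Here $\varphi(a,b)=2ab/(a+b)$ for Gibbs learning, with $\varphi(0,0)=0$, and $\varphi(a,b)=\min(a,b)$ for Bayesian learning. Both functions are continuous and concave. Every statement about $\epsilon$ below refers to both cases. We shall use two elementary facts.

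(i) Since the $x^\mu$ are isotropic, $\mathbb E\,e_{O\Lambda O^{-1}}=\epsilon(\lambda,p)$ for every orthogonal matrix $O$.

(ii) The $Z_\Sigma$ are orthant probabilities of a centred Gaussian vector with covariance $K_{\mu\nu}=x^\mu\cdot\Sigma x^\nu$. Hence $e_\Sigma$ is a bounded function of $K$. It is continuous wherever the diagonal of $K$ is positive, because the boundaries of the orthants are then null sets. By continuity, (1) extends to vanishing eigenvalues and to infinite summable spectra.

Finally, we call the ordered spectrum $\lambda'$ *steeper* than $\lambda$ if

$$\frac{\lambda'_k}{\lambda'_{k+1}}\ \ge\ \frac{\lambda_k}{\lambda_{k+1}}\qquad\text{for }k=1,\dots,N-1.\tag{2}$$

This relation is known in the theory of inequalities as a sufficient condition for majorization at equal trace [14].

## 3 Rotated priors

We now show that, under (2), $A_\Lambda$ is a mixture of rotated copies of $A_{\Lambda'}$. Fix a continuous function $\psi$ on the unit sphere and put

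$$u(\Sigma)=\int\psi\,dA_\Sigma,\qquad v(O,\lambda)=u(O\Lambda O^{-1}).$$

Here $\lambda$ may be any positive vector, ordered or not. The function $u$ is the integral of the bounded function $\psi(z/|z|)$ against a Gaussian density, so $u$ and $v$ are smooth. The essential point will be that $\max_O v(O,\lambda)$ cannot decrease when $\lambda$ becomes steeper.

### 3.1 Relation between rotations and eigenvalues

The Fourier transform of the Gaussian density is $\exp(-\frac12\sum_i\Sigma_{ii}t_i^2-\sum_{i<j}\Sigma_{ij}t_it_j)$. For $i<j$ the density, and with it $u$, therefore satisfies

$$\frac{\partial^2u}{\partial\Sigma_{ij}^2}=4\,\frac{\partial^2u}{\partial\Sigma_{ii}\,\partial\Sigma_{jj}},\tag{3}$$

where $\Sigma_{ij}$ and $\Sigma_{ji}$ are varied together. The same holds for $\Sigma\mapsto u(O\Sigma O^{-1})$, which belongs to the function $\psi(O\,\cdot)$.

Let $R_\theta$ be the rotation by the angle $\theta$ in the $(i,j)$-plane, and define $X_{ij}f(O)=\frac{d}{d\theta}f(OR_\theta)\big|_{\theta=0}$. Up to terms of order $\theta^3$, the entries $(i,i)$, $(j,j)$ and $(i,j)$ of $R_\theta\Lambda R_\theta^{-1}$ are

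$$\lambda_i-(\lambda_i-\lambda_j)\theta^2,\qquad\lambda_j+(\lambda_i-\lambda_j)\theta^2,\qquad(\lambda_i-\lambda_j)\theta .$$

Entries outside this plane are unchanged. The chain rule and (3) give

$$X_{ij}^2v=4(\lambda_i-\lambda_j)^2\frac{\partial^2v}{\partial\lambda_i\partial\lambda_j}-2(\lambda_i-\lambda_j)\Big(\frac{\partial v}{\partial\lambda_i}-\frac{\partial v}{\partial\lambda_j}\Big).\tag{4}$$

Put $D_i=\lambda_i\,\partial/\partial\lambda_i$ and $T_k=D_1+\dots+D_k$. Since only the direction of $z$ matters, $T_Nv=0$, and hence $T_k^2v=-\sum_{i\le k<j}D_iD_jv$. For an ordered spectrum with $\lambda_k>\lambda_{k+1}$, we insert (4) and obtain

$$T_k^2v=-\sum_{i\le k<j}\left[\frac{\lambda_i\lambda_j}{4(\lambda_i-\lambda_j)^2}\,X_{ij}^2v+\frac{\lambda_jD_iv-\lambda_iD_jv}{2(\lambda_i-\lambda_j)}\right].\tag{5}$$

### 3.2 A free energy on the orthogonal group

The maximum over $O$ need not be smooth. We replace it by the free energy

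$$F(\lambda)=\frac1\beta\ln\int e^{\beta v(O,\lambda)}\,dO,\qquad\beta>0,$$

where $dO$ is the normalized Haar measure. This function is smooth and scale invariant. It is symmetric in the $\lambda_i$, because permutation matrices are orthogonal.

Let $\langle\cdot\rangle$ denote the average over $O$ with weight proportional to $e^{\beta v}$. Then

$$D_iF=\langle D_iv\rangle,\qquad T_k^2F=\langle T_k^2v\rangle+\beta\big(\langle(T_kv)^2\rangle-\langle T_kv\rangle^2\big)\ \ge\ \langle T_k^2v\rangle .$$

Invariance of the Haar measure gives $\int X_{ij}^2e^{\beta v}\,dO=0$, that is,

$$\langle X_{ij}^2v\rangle=-\beta\langle(X_{ij}v)^2\rangle\le0 .$$

Averaging (5), we arrive at

$$T_k^2F\ \ge\ -\frac12\,S_k,\qquad S_k:=\sum_{i\le k}a_i\,D_iF-\sum_{j>k}b_j\,D_jF,\tag{6}$$

whenever $\lambda$ is ordered and $\lambda_k>\lambda_{k+1}$. The weights are

$$a_i=\sum_{j>k}\frac{\lambda_j}{\lambda_i-\lambda_j},\qquad b_j=\sum_{i\le k}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

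The ordering of the eigenvalues implies

$$0<a_1\le\dots\le a_k,\qquad b_{k+1}\ge\dots\ge b_N>0.\tag{7}$$

### 3.3 A minimum principle

Up to scale, an ordered spectrum is described by its logarithmic gaps $\delta_k=\ln(\lambda_k/\lambda_{k+1})\ge0$. In these coordinates $T_k=\partial/\partial\delta_k$ for $1\le k<N$. Put $M_k=T_kF$, with $M_0=M_N=0$, so that $D_iF=M_i-M_{i-1}$. We claim that all $M_k$ are non-negative.

Suppose not. Then, for some $L$, the minimum of $M_k(\delta)$ over $1\le k<N$ and $\delta\in[0,L]^{N-1}$ is a negative number $-h$. Take a point where it is attained, and at this point the *smallest* $k$ with $M_k=-h$. The numbers $n_l=M_l+h$ at this point satisfy

$$n_l\ge0,\qquad n_k=0,\qquad n_{k-1}>0,\qquad n_0=n_N=h .$$

There are two cases.

(i) $\delta_k=0$. By symmetry $D_kF=D_{k+1}F$, which means $2n_k=n_{k-1}+n_{k+1}$. The left side vanishes and the right side is positive, a contradiction.

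(ii) $\delta_k>0$. We insert $D_iF=n_i-n_{i-1}$ into (6) and sum by parts. Since $n_k=0$, this gives

$$S_k=-(a_1+b_N)\,h-\sum_{i=1}^{k-1}(a_{i+1}-a_i)\,n_i-\sum_{j=k+1}^{N-1}(b_j-b_{j+1})\,n_j .$$

By (7), $S_k<0$, and by (6), $\partial M_k/\partial\delta_k>0$. A small decrease of $\delta_k$ keeps the point in the box and brings $M_k$ below $-h$, again a contradiction.

Thus $F$ is non-decreasing in each gap. If $\lambda'$ is steeper than $\lambda$, then $F(\lambda)\le F(\lambda')$, and letting $\beta\to\infty$ yields

$$\int\psi\,dA_\Lambda\ \le\ \max_O v(O,\lambda)\ \le\ \max_O\int\psi\,dA_{O\Lambda'O^{-1}}.\tag{8}$$

Now consider the mixtures $\int A_{O\Lambda'O^{-1}}\,\Pi(dO)$, where $\Pi$ runs over the probability measures on the orthogonal group. They form a convex set, which is compact for weak convergence. If $A_\Lambda$ were outside this set, the Hahn–Banach theorem would provide a continuous $\psi$ violating (8). We have proved:

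> **(A)** *If $\lambda'$ is steeper than $\lambda$, there is a probability measure $\Pi$ on the orthogonal group such that*
> $$A_\Lambda=\int A_{O\Lambda'O^{-1}}\,\Pi(dO).\tag{9}$$

The teacher of the flatter task can thus be generated in two stages: first a random orientation $O$, then a teacher of the steeper task with this orientation. A student who is told $O$ faces exactly the steeper task. The same hint serves for all $p$.

## 4 Gibbs and Bayesian learning

### 4.1 General spectra

Let $\lambda'$ be steeper than $\lambda$. The $Z_\Sigma$ are linear in the prior and $\varphi$ is concave. So (9) and Jensen's inequality give, for all patterns,

$$\Delta:=e_\Lambda-\int e_{O\Lambda'O^{-1}}\,\Pi(dO)\ \ge\ 0 .$$

By fact (i) of section 2, $\mathbb E\Delta=\epsilon(\lambda,p)-\epsilon(\lambda',p)$.

Suppose that this difference vanishes for some $p\ge1$. By fact (ii), $\Delta$ is continuous, so $\Delta=0$ for *all* non-zero patterns. Take every training pattern equal to $x$, and the test pattern equal to $y$. The two-dimensional orthant probabilities give

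$$e_\Sigma=\frac12-\frac2{\pi^2}\arcsin^2\rho\quad\text{(Gibbs)},\qquad e_\Sigma=\frac12-\frac1\pi|\arcsin\rho|\quad\text{(Bayes)},$$

with $\rho=x\cdot\Sigma y/\sqrt{(x\cdot\Sigma x)(y\cdot\Sigma y)}$. In both cases $e_\Sigma\le\frac12$, with equality exactly when $x\cdot\Sigma y=0$. Hence $x\cdot\Lambda y=0$ implies $x\cdot O\Lambda'O^{-1}y=0$ for $\Pi$-almost every $O$.

Applying this to a countable dense set of such pairs, we find one matrix $\Sigma'=O\Lambda'O^{-1}$ with $x\cdot\Sigma'y=0$ whenever $x\cdot\Lambda y=0$. Then every non-zero $x$ is an eigenvector of $\Lambda^{-1}\Sigma'$, so $\Sigma'$ is a multiple of $\Lambda$. The result is:

> **(B)** *If $\lambda'$ is steeper than $\lambda$ and not proportional to it, then*
> $$\epsilon(\lambda',p)<\epsilon(\lambda,p)\qquad\text{for every }p\ge1,\tag{10}$$
> *both for Gibbs and for Bayesian learning.*

### 4.2 Uniform prior

For $C^T=I$, $\lambda$ is the spectrum of the patterns. Let us replace $C^P$ by $f(C^P)$, where $f$ is positive and non-decreasing on $(0,\infty)$.

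If $f(t)/t$ is non-decreasing, the new spectrum is steeper. Otherwise there are $s>t$ with $1\le f(s)/f(t)<s/t$. The spectrum $(s,t,\dots,t)$ is then steeper than its image and not proportional to it, so by (B) the error increases. Therefore:

> **(C)** *Fix any $N\ge2$ and $p\ge1$, and let $C^T=I$. The replacement $C^P\to f(C^P)$ increases the error for no positive definite $C^P$ if and only if $f(t)/t$ is non-decreasing.*

From (B) we also draw the following conclusions, for $C^P$ not a multiple of $I$.

* The error for the covariance $(C^P)^s$ decreases strictly with $s\ge0$. For $C^P+\nu I$ it increases strictly with $\nu\ge0$.
* For a power law $\lambda_k=k^{-a}$, the error at each $p\ge1$ decreases strictly with the exponent $a\ge0$. By fact (ii), it remains non-increasing for $N=\infty$ and $a>1$. Learning curves with different exponents thus never cross.

### 4.3 Structured prior

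If $C^P=f(C^T)$ with $f$ positive and non-decreasing, the spectrum of $C^PC^T$ is steeper than that of $C^T$. Examples whose correlations follow those of the rule in this way are therefore never worse than uncorrelated ones.

In the simplest segmented case of [1], the matrices $C^P$ and $C^T$ have eigenvalues $1\pm c_p$ and $1\pm c_t$ on the same two subspaces of dimension $N/2$. Their product has the eigenvalues $(1+c_pc_t)(1\pm c)$, where

$$c=\frac{c_p+c_t}{1+c_pc_t}.\tag{11}$$

By (B), *for every even $N$ and every $p\ge1$, the error is a strictly decreasing function of $|c|$ alone.* In particular:

* For $c_t=0$ the error decreases strictly with $|c_p|$. By fact (ii), its limit for $|c_p|\to1$ is the error of an uncorrelated system with $N/2$ inputs. For Gaussian patterns, the ordering seen in Figs. 3 and 9 of [1] thus holds at every finite size.
* For fixed $c_t$ the error has a unique maximum, at $c_p=-c_t$, and is strictly monotone on either side.
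* Correlated patterns are worse than uncorrelated ones exactly when $|c|<|c_t|$, that is, when $c_p$ lies strictly between $0$ and $-2c_t/(1+c_t^2)$. For $c_t=\frac12$ the harmful range is $-0.8<c_p<0$, whatever $N$ and $p$ are.

## 5 Noise and multilayer networks

Statement (A) concerns only the prior, so it applies to other learning problems as well. Consider a two-layer teacher with $H$ hidden units and non-overlapping receptive fields, as in [15]. The patterns and couplings of different branches are independent, and branch $a$ has its own spectrum $\lambda^a$. After the reduction of section 2, let the label be drawn from any fixed law depending on the normalized fields $b_a\cdot x_a$. This includes arbitrary Boolean output functions, output noise, and noise added to the normalized fields. The perceptron is the case $H=1$.

Each learning procedure has a mean loss $\psi(b_1,\dots,b_H)\ge0$ for a given teacher. Suppose that the inputs of branch $a$ are rotated by $O_a$ before the procedure is applied. We have $O_ab_a\cdot O_ax_a=b_a\cdot x_a$, and $O_ax_a$ is again standard Gaussian. The mean loss therefore becomes $\psi(O_1b_1,\dots,O_Hb_H)$.

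Accordingly, let $\mathcal F$ be any family of non-negative measurable functions which is closed under these substitutions, and put

$$\mathcal R(\lambda^1,\dots,\lambda^H)=\inf_{\psi\in\mathcal F}\int\psi\;dA_{\Lambda^1}\cdots dA_{\Lambda^H}.$$

Replace each spectrum by a steeper one, and apply (9) independently in each branch. Every integral in the original infimum becomes an average of integrals occurring in the new infimum. Hence:

> **(D)** *The optimal mean loss $\mathcal R$ does not increase when any of the spectra $\lambda^a$ is replaced by a steeper one.*

This covers the following quantities.

* The Bayes error, which belongs to the zero-one loss.
* The Gibbs error with the correct noise model. Indeed $2m(1-m)$ is the smallest conditional mean of the loss $2(q-\mathbf 1_{\{\sigma=+1\}})^2$ over forecasts $q\in[0,1]$.
* The smallest error of a student who must output a single network of the teacher's architecture.
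* The entropy of the training labels given the patterns, which is the optimal logarithmic loss. Without noise it equals the information that the labels carry about the teacher. So steeper spectra give better predictions from *less* informative examples.

In particular, the number of examples which a tree committee or parity machine needs to reach a prescribed Gibbs or Bayes error cannot grow when the spectra become steeper. No assumption about replica symmetry or phase transitions is involved.

## 6 Harmful correlations

### 6.1 Majorization

At equal trace, $\lambda'$ *majorizes* $\lambda$ if its first $k$ eigenvalues carry at least as much variance, for every $k$. At equal determinant, it *log-majorizes* $\lambda$ if the same holds for the products of the first $k$ eigenvalues. One might hope to replace (2) by one of these weaker conditions. We show that even both together are insufficient.

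Let $n\ge2$, $N=n+2$ and $\tau=e^{-N}/n$, and consider

$$\lambda=\Big(1,\,1,\,\tfrac1n,\dots,\tfrac1n\Big),\qquad\lambda'=\Big(\tfrac32+\tfrac1n-\tau,\ \tfrac12,\ \tfrac1n,\dots,\tfrac1n,\ \tau\Big).\tag{12}$$

The traces agree, and $\lambda'$ majorizes $\lambda$. With $d_i=\ln(\lambda_i'/\lambda_i)$ we have $\sum_{i\le N}d_i\le-N$. For $1\le k<N$ it follows that

$$\sum_{i\le k}d_i\ \ge\ \ln\tfrac34\ >\ -k\ \ge\ \frac kN\sum_{i\le N}d_i .$$

So $\lambda'$, rescaled to the same determinant, also log-majorizes $\lambda$.

First let $n\to\infty$ at fixed $p$. The last $n$ components contribute to $K$ a matrix which tends in probability to the identity. By fact (ii), the errors converge to $\mathbb E\,2m(1-m)$ and $\mathbb E\min(m,1-m)$ for a two-dimensional task with labels $\operatorname{sign}(w\cdot x+\zeta)$. Here $\zeta$ is standard Gaussian noise, drawn afresh for each label, and $w$ is centred Gaussian. Its covariance is $\operatorname{diag}(1,1)$ for $\lambda$ and $\operatorname{diag}(\frac32,\frac12)$ for $\lambda'$.

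Next let $p\to\infty$. The Hebb vector $p^{-1}\sum_\mu\sigma^\mu x^\mu$ converges almost surely to $\sqrt{2/\pi}\,w/\sqrt{1+|w|^2}$, so the infinite training sequence determines $w$. By martingale convergence, $m$ tends to $\Pr(w\cdot x+\zeta>0\mid w,x)$. The errors therefore tend to $\mathbb E\,\chi(|w|^2)$, where

$$\chi(t)=\frac1\pi\arccos\frac t{1+t}\quad\text{(Gibbs)},\qquad\chi(t)=\frac1\pi\arctan\frac1{\sqrt t}\quad\text{(Bayes)}.$$

The derivatives are $-[\pi(1+t)\sqrt{1+2t}]^{-1}$ and $-[2\pi(1+t)\sqrt t]^{-1}$, so both functions are strictly convex.

Let $g_1,g_2$ be independent standard Gaussians. For $\lambda$ we have $|w|^2=g_1^2+g_2^2$. This is the mean of $\frac32g_1^2+\frac12g_2^2$ and $\frac12g_1^2+\frac32g_2^2$. These two variables differ almost surely, and each has the law of $|w|^2$ for $\lambda'$. By strict convexity the limiting error is larger for $\lambda'$. Thus:

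> **(E)** *For every sufficiently large $p$, and then every sufficiently large $n$, the spectra (12) satisfy $\epsilon(\lambda',p)>\epsilon(\lambda,p)$, although $\lambda'$ both majorizes and, after rescaling, log-majorizes $\lambda$.*

This happens already for $C^T=I$. The many small components act as noise. Making the two large eigenvalues unequal favours teachers whose signal is weak compared with this noise.

### 6.2 Binary patterns

At finite size, Gaussian patterns cannot simply be replaced by binary ones. Take $N=2$ and $C^T=I$. Binary patterns equal $\pm(1,1)$ with probability $t=(1+c_p)/2$, and $\pm(1,-1)$ otherwise. The teacher's labels of $(1,1)$ and $(1,-1)$ are independent fair signs. Both errors are therefore

$$\tfrac12\big[t(1-t)^p+(1-t)t^p\big].$$

For $p=4$ this equals $0.03125$ at $c_p=0$, but $0.0416$ at $c_p=0.6$.

## 7 Conclusions

We have compared perceptron learning tasks with different spatial correlations, without passing to the thermodynamic limit. For Gaussian patterns and a matched prior, increasing the eigenvalue ratios of $C^PC^T$ has exactly the effect of giving the student a hint about the teacher. It lowers the whole Gibbs and Bayes learning curves strictly, and it cannot raise them in the presence of noise or for tree networks. The expectation of [1] that correlations help is thus correct in the sense of (2), but false in the sense of majorization. For two segments the dependence on both correlations reduces to the single number (11).

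Some questions remain open. For a given pair of spectra with $N\ge3$ we have shown only that (2) is sufficient, and we do not know all pairs for which (9) holds. Our proof gives no explicit formula for $\Pi$. It does not cover a student who keeps the uniform prior although $C^T\ne I$. Nor does it cover hidden units which share their inputs, since these cannot be rotated independently.
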